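\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Int}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ac}{A^{\mathsf c}}
\newcommand{\Ap}{A^{\mathsf c}_{+}}

\begin{document}
\title{G-convexity with respect to complete connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every smooth function without critical points is g-convex with respect to some connection. This paper asks when the connection can be geodesically complete, and shows that the answer is homotopical. \emph{(1)} A function $f$ has positive definite Hessian for some complete connection if and only if either $f=c+|x|^2$ in global coordinates, or $f$ has no critical point and every slab $f^{-1}[a,b]$, with any compact flow box removed, deformation retracts onto its top level. \emph{(2)} A function without critical points is g-convex for a complete connection after adding two dummy variables if and only if each level set is a deformation retract of its sublevel set. On surfaces no dummy variable is needed. \emph{(3)} Unlike in the Riemannian case, sublevel sets may be disconnected and local minima need not be global. On $\R^5$ the connection may exist although no vector field $X$ with $Xf=1$ is forward complete.
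\end{abstract}
\maketitle

\section{Introduction}
A function on a manifold $M$ is g-convex if it is convex along geodesics. This notion depends only on a connection, and a good choice of the connection may turn a non-convex function into a g-convex one \cite{Ud,Vi}. Wang and Ye \cite{WY} studied the set $A(M)$ of smooth functions for which such a choice exists, and proved that it contains all functions without critical points. They also introduced the subset $\Ac(M)$ of functions for which the connection can be taken geodesically complete, so that the exponential map is defined everywhere. Their criterion for $\Ac(M)$ bounds the number of critical points \cite[Proposition~3.6]{WY}, and says nothing about a function that has none. We will see that completeness separates even the following functions on $\R^2$, none of which has a critical point.
\begin{itemize}
\item[$\diamond$] $e^y$ is g-convex for a complete Riemannian metric, namely the Euclidean one.
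\item[$\diamond$] $e^y-x^2$ is g-convex for a complete connection, but for no complete Riemannian metric.
\item[$\diamond$] $x^2-e^y$ and $x+x^2y$ are g-convex for some connection, but for no complete one.
\end{itemize}
This suggests the following question.

\begin{problem}\label{prob}
Can one tell from the topology of its level sets whether a function is g-convex with respect to some geodesically complete connection?
\end{problem}

Complete Riemannian metrics are restrictive. If a function without critical points is g-convex for such a metric, then its sublevel sets are connected and $M$ is the product of a level set with $\R$ \cite{BO,GS}; see \cite{SS} for Finsler metrics. In the constructive direction, Boumal, Criscitiello and Rebjock \cite{BCR} recently showed that smooth Polyak--\L ojasiewicz functions on complete contractible manifolds are g-convex for some complete metric. Their proof also goes through a product decomposition. A complete connection need not join two given points by a geodesic \cite{Ba}, and the Riemannian arguments do not apply to it.

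The closest results of another kind concern submersions. Del Hoyo \cite{dH} proved that a submersion has a complete Ehresmann connection if and only if it is a fibre bundle. Meigniez \cite{Me} characterized the submersions with the homotopy lifting property, and lifting along geodesics appears in Blumenthal's work on affine submersions \cite{Bl}. Problem~\ref{prob} is a one-sided, second-order relative of these questions. We know of no earlier sufficient condition for it that allows the topology of the regular level sets to change.

\subsection*{Main results}
Call $f$ \emph{strictly g-convex} if its Hessian is positive definite everywhere. Our main result (Theorem~\ref{thm:main}) determines all functions that are strictly g-convex for some complete connection, on every manifold. If $f$ has a critical point, it must be $c+|x|^2$ in global coordinates. If it has none, the necessary and sufficient condition is that
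\[
f^{-1}(b)\setminus T\ \hookrightarrow\ f^{-1}[a,b]\setminus T
\]
be a homotopy equivalence for all $a<b$ and every compact flow box $T\cong C\times[a,b]$, including the empty one. Thus \emph{the level sets may change, but only in ways that do not obstruct upward homotopies}. For semidefinite Hessians the condition with $T=\emptyset$ remains necessary. It is sufficient on surfaces, and in every dimension after adding two dummy variables (Theorem~\ref{thm:stable}).

Most of the work lies in sufficiency. One would like to force the geodesics to follow a forward complete vector field, but such a field need not exist (Example~\ref{ex:mazur}). We make them follow a homotopy whose paths may cross, and we tell these paths apart by their velocities. The force that this requires is not quadratic in the velocity, so it does not come from a connection. We reproduce its effect by rapidly oscillating quadratic forces. Lie bracket averaging of this kind is due to Kurzweil and Jarn\'{\i}k \cite{KJ}, and its use to approximate whole flows is in the spirit of \cite{AC,AL}. The walls that confine geodesics in Proposition~\ref{prop:box} are second-order versions of the tubes in \cite{dH}.

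We do not treat non-isolated critical points. In dimensions at least three we also leave open the exact semidefinite criterion without dummy variables (Remark~\ref{rmk:open}).

\section{Preliminaries}
\subsection{Notations}
Let $M$ be a connected smooth manifold without boundary, of dimension $n=k+1$, and let $f\in\mathcal C^\infty(M)$. Connections are smooth and torsion-free, and \emph{complete} means geodesically complete. We write $\Hess_\nabla f(Y,Z)=Y(Zf)-df(\nabla_YZ)$ and
\begin{align*}
\Ac(M)&=\{f:\Hess_\nabla f\succeq0\text{ for some complete }\nabla\},\\
\Ap(M)&=\{f:\Hess_\nabla f\succ0\text{ for some complete }\nabla\}.
\end{align*}
If $S$ is a subset of $M$ or of $TM$ and $J\subseteq\R$, then $S_J$ is the part of $S$ over $f^{-1}(J)$. In particular $M_t$ is a level set and $M_{\le t}$ is a sublevel set. Norms refer to an auxiliary Riemannian metric, and $c$ denotes a constant that may change from line to line.

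In the rest of this section $f$ has no critical point, and the connectedness of $M$ is not used. An \emph{ascending field} is a vector field $X$ with $Xf=1$. Its integral curves, parametrized by the value of $f$, are the \emph{$X$-lines}.

\subsection{Boxes}
A \emph{box} over $[a,b]$ is the image $T$ of a smooth embedding $C\times[a,b]\to M$ under which $f$ becomes the second coordinate. Here $C$ is a compact $k$-manifold, which may have boundary, be disconnected or be empty. We identify $C$ with $T_a$. The box is \emph{good} if
\[
M_t\setminus T\hookrightarrow M_{[a,t]}\setminus T\quad\text{is a homotopy equivalence for every }t\in[a,b].
\]
Equivalently, the first space is a strong deformation retract of the second.

Given a box, we always choose an ascending field $X$ tangent to the segments $\{x\}\times[a,b]$. We also choose an exterior collar $\partial C\times[0,6]\subseteq M_a$ of $C$, so thin that its $X$-lines reach level $b$. The collar coordinate $r$ is extended to be constant on $X$-lines. We put $T^\rho=T\cup\{r\le\rho\}$ and $C^\rho=T^\rho_a$.

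\begin{lemma}\label{lem:boxes}\leavevmode
\begin{enumerate}[(a)]
\item For a compact $K\subseteq M$, every interval has a subdivision $t_0<\dots<t_m$ such that each $K_{[t_{i-1},t_i]}$ lies in a box over $[t_{i-1},t_i]$.
\item $T$ is good if and only if $T^\rho$ is. If the parts of $T$ over $[a,s]$ and $[s,b]$ are good, so is $T$.
\item If some box over $[a,b]$ is good, so is the empty box over $[a,b]$.
\item If every $M_t$ is a deformation retract of $M_{\le t}$, then all empty boxes are good.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), flow a compact neighbourhood of $K_t$ in $M_t$ for a short time in both directions, and take a Lebesgue number. For (b), push along the collar, and compose deformation retractions. Part (c) follows from the gluing theorem for homotopy equivalences, because the box and its side $\partial C\times[a,b]$ are products. In (d), $M_{\le t}$ deformation retracts onto both $M_{[a,t]}$ and $M_t$.
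\end{proof}

Let $W$ be the closure of $M_{[a,b]}\setminus T$. A \emph{lift} of $L\subseteq W_a$ over $[a,s]$ is a continuous map $\gamma:L\times[a,s]\to W$ such that $f(\gamma(x,t))=t$, $\gamma(x,a)=x$, and $\gamma(x,\cdot)$ is an $X$-line for $x\in L\cap\partial C$.

\begin{lemma}[Compact components]\label{lem:compact}
If a compact component $P$ of $W_a$ has a lift over $[a,b]$, then the $X$-lines through $P$ reach level $b$ and sweep out a component of $W$.
\end{lemma}
\begin{proof}
Suppose these lines reach level $s$. They sweep out an open and closed subset $P\times[a,s]$ of $W_{[a,s]}$, which therefore contains the lift $\gamma$ up to time $s$. The map $\gamma(\cdot,s):P\to P$ is homotopic to the identity relative to $\partial P$. It has degree one modulo $2$, so it is onto. Hence the lines stay in the compact set $\gamma(P\times[a,b])$, and cannot stop before level $b$.
\end{proof}

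\subsection{Trajectories and forces}
Let $V=\ker df$ and $E=\{v\in TM:df(v)=1\}$. The projection $\pi:E\to M$ is an affine bundle of rank $k$. Let $\nabla$ be a connection and $G=\Hess_\nabla f$. A \emph{force} is a smooth map $Z:E\to V$ over $M$, or equivalently a vector field tangent to the fibres of $\pi$. Its support is understood as a subset of $M$. The equation
\begin{equation}\label{eq:motion}
\nabla_{\dot x}\dot x+G(\dot x,\dot x)\dot x=Z(\dot x),\qquad f(x(t))=t,
\end{equation}
defines a vector field on $E$. Its solutions for $Z=0$ are the \emph{trajectories} of $\nabla$. They are the geodesics on which $f$ increases, parametrized by $f$. An affine parameter $s$ is recovered from
\begin{equation}\label{eq:param}
\log\frac{dt}{ds}=\mathrm{const}+\int G(\dot x,\dot x)\,dt .
\end{equation}
We call the integral the \emph{energy}. We will change connections in two ways.
\begin{itemize}
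\item[$\diamond$] Call $Z$ \emph{quadratic} if it is a polynomial of degree at most two on each fibre. Then $Z(v)=Q(v,v)$ for a symmetric $V$-valued tensor $Q$. The connection $\nabla-Q$ has the same Hessian $G$, and its trajectories are the solutions of \eqref{eq:motion}.
\item[$\diamond$] For any symmetric tensor $G'$, the connection $\nabla+(G-G')\otimes X$ has Hessian $G'$; compare \cite[Proposition~3.2]{WY}.
\end{itemize}
Put $u=\dot x-X$ and $Z_0=\nabla_XX+G(X,X)X$. Then $Z_0$ is a section of $V$, and it is the force under which $X$-lines solve \eqref{eq:motion}. In the collar of a box we have $|dr/dt|\le c|u|$.

\begin{lemma}[Speed estimates]\label{lem:speed}
Suppose $G\succeq0$ and $Z=\chi Z_0-\mu u$, where $0\le\chi\le1$ and $\mu\ge0$ are functions on $M$. Over a compact set the solutions of \eqref{eq:motion} satisfy the following, with positive constants independent of $\chi$ and $\mu$.
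\begin{enumerate}[(a)]
\item $d|u|/dt\le c(1+|u|^2)$.
\item $d|u|/dt\le c-c'|u|^3$, if $G\succ0$ on the compact set.
\item $d|u|/dt\le\big(c(1+|u|)-\mu\big)|u|$ wherever $\chi=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Equation \eqref{eq:motion} gives
\[
\nabla_{\dot x}u=-\big(G(\dot x,\dot x)+\mu\big)u-(1-\chi)Z_0-\big(G(\dot x,\dot x)-G(X,X)\big)X-\nabla_uX .
\]
The last two terms are $O(|u|+|u|^2)$, and so is the error caused by the auxiliary metric not being parallel. If $G\succ0$, then $G(\dot x,\dot x)\ge c'|u|^2$.
\end{proof}

\section{Necessary conditions}
\begin{proposition}[Necessary condition I]\label{prop:nec1}
Let $f\in\Ac(M)$ and let $M^\circ$ be the set of its regular points. Then every $M^\circ_t$ is a strong deformation retract of $M^\circ_{\le t}$.
\end{proposition}
\begin{proof}
Choose an ascending field $X$ on $M^\circ$. Along the geodesic with initial velocity $X(x)$, the derivative of $f$ is at least $1$ at all later times. By completeness this geodesic stays in $M^\circ$ and meets each level $t\ge f(x)$ in one point $\Lambda(x,t)$, which depends continuously on $(x,t)$. The required deformation is $\Lambda(x,(1-\sigma)f(x)+\sigma t)$, $0\le\sigma\le1$.
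\end{proof}

\begin{proposition}[Necessary condition II]\label{prop:nec2}
If $f\in\Ap(M)$ has no critical point, then every box is good.
\end{proposition}
\begin{proof}
Let $T$ be a box over $[a,b]$. By Lemma~\ref{lem:speed}(b), a trajectory that has been in the collar $\{0\le r\le1\}$ since time $t_0$ satisfies
\[
|u(t)|\le c\big(1+(t-t_0)^{-1/2}\big),
\]
whatever its initial speed. The right side is integrable, so there is $\varepsilon>0$ such that no trajectory crosses the collar within time $\varepsilon$. By Lemma~\ref{lem:boxes}(b) we may assume $b-a\le\varepsilon$.

A map from a disc and its boundary to the pair $(M_{[a,t]}\setminus T,M_t\setminus T)$ can be pushed off $T^1$ along the collar, preserving levels. The deformation $\Lambda$ above then moves it into $M_t$, fixes its boundary, and avoids $T$. Whitehead's theorem completes the proof.
\end{proof}

\begin{proposition}[Isolated critical points]\label{prop:crit}
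Suppose $f\in\Ac(M)$ has an isolated critical point $p$. Then $p$ is its only critical point, and $f$ is a proper map onto $[f(p),\infty)$. If $p$ is nondegenerate, then $f=f(p)+|\varphi|^2$ for a diffeomorphism $\varphi:M\to\R^n$.
\end{proposition}
\begin{proof}
Convexity along the geodesics from $p$ shows that $p$ is a local minimum. It is strict, since nearby points with the same value would be critical. Thus for $a$ slightly above $f(p)$, the component $D$ of $M_{\le a}$ containing $p$ is a small compact neighbourhood of $p$ with no other critical point.

The map $\Lambda$ is a lift of $\partial D$ in $M^\circ$ over every $[a,b]$. By Lemma~\ref{lem:compact} with the empty box, the $X$-lines through $\partial D$ sweep out a copy of $\partial D\times[a,\infty)$. Its union with $D$ is open and closed, so it is $M$. In the nondegenerate case, take $X$ radial in a Morse chart at $p$. Its flow extends the chart to $\varphi$.
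\end{proof}

\section{Steering of geodesics}
In this section $f$ has no critical point. We first show that, on compact sets of initial conditions, connections can imitate arbitrary forces.

\begin{lemma}[Approximation by quadratic forces]\label{lem:approx}
Let $k\ge2$, let $\Omega\subseteq M$ be open, and let $Z$ be a force with compact support in $\Omega$. Suppose the solutions of \eqref{eq:motion} from a compact set $\I\subseteq E_a$ exist on $[a,b]$. Then, as curves in $E$, they are uniform limits of the solutions from $\I$ for a sequence of quadratic forces with compact support in $\Omega$.
\end{lemma}
\begin{proof}
Let $\F$ be the space of forces with compact support in $\Omega$, and let $\F_d$ consist of those of degree at most $d$ on the fibres. Write $t=f\circ\pi$. Call $Z\in\F$ \emph{attainable} if the following holds for every vector field $Y$ on $E$ with $Yt=1$: each compact family of orbits of $Y+Z$ over $[a,b]$ is a uniform limit of orbits of $Y+Z'$, $Z'\in\F_2$, with the same initial points. A limit of attainable forces in this sense is attainable. So is a sum of two, since we can approximate one summand at a time and count the other as part of $Y$.

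Suppose that all of $\F_d$ is attainable for some $d\ge2$, and let $Z_1,Z_2\in\F_d$. We claim that $[Z_1,Z_2]$ is attainable. Put $\alpha=\varepsilon\sin(t/\varepsilon^2)$ and $\beta=2\varepsilon^{-1}\sin(t/\varepsilon^2)$, and consider the force $\alpha'Z_1+\beta Z_2\in\F_d$. On compact sets, the substitution $z=\exp(\alpha Z_1)(y)$ turns $\dot z=Y+\alpha'Z_1+\beta Z_2$ into
\[
\dot y=Y+\beta Z_2+\big(1-\cos(2t/\varepsilon^2)\big)[Z_1,Z_2]+O(\varepsilon).
\]
The functions $\beta$ and $\cos(2t/\varepsilon^2)$ have primitives of size $O(\varepsilon)$. Two further substitutions of the same kind therefore give $Y+[Z_1,Z_2]+O(\varepsilon)$. All three substitutions are $O(\varepsilon)$-close to the identity, and Gronwall's inequality proves the claim.

Next, $\F_{d+1}$ is spanned by $\F_d$ and $[\F_2,\F_d]$. Functions on $M$ act as constants in these brackets. By a partition of unity it thus suffices to obtain each field $w\partial_i$, where $w$ is a monomial of degree $d+1$ in fibre coordinates $u_1,\dots,u_k$. If $w=qm$ with $q$ a quadratic monomial free of $u_i$, then $[q\partial_i,u_im\partial_i]$ is a positive multiple of $w\partial_i$. The remaining monomials are $u_i^du_l$ with $l\ne i$, and $u_i^{d+1}$. For these we use
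\[
[u_iu_l\partial_i,u_i^d\partial_i]=(d-1)u_i^du_l\partial_i,\qquad
[u_i^2\partial_l,u_i^{d-1}u_l\partial_i]=u_i^{d+1}\partial_i-2u_i^du_l\partial_l .
\]
The last term is of the first type, and an index $l\neq i$ exists because $k\ge2$.

By induction every $\F_d$ is attainable. By the Weierstrass theorem their union is dense in $\F$ for uniform convergence on compact subsets of $E$. Gronwall's inequality now shows that every $Z\in\F$ is attainable.
\end{proof}

The next lemma supplies the paths along which we steer. Its first step is a one-sided form of a familiar argument for submersions; compare \cite{Me}.

\begin{lemma}[Paths distinguished by their velocities]\label{lem:paths}
Let $T$ be a good box over $[a,b]$. Let $N\subseteq M_a$ be a compact $k$-dimensional submanifold with $C^6\subseteq\Int N$. There is a smooth map $\gamma:N\times[a,b]\to M$ with $f(\gamma(x,t))=t$ and the following properties.
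\begin{enumerate}[(a)]
\item $\gamma(x,t)$ lies on the $X$-line through $x$ whenever $x\in C^5$ or $t$ is near $a$.
\item $\gamma(x,t)\notin T^5$ for $x\notin C^5$.
\item $\partial_t\gamma:N\times[a,b]\to E$ is an embedding. If $k\le1$, then $\gamma$ itself is an embedding.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a continuous lift.} Let $W$ be the closure of $M_{[a,b]}\setminus T^6$, let $S=\{r=6\}$ be its side, and let $L=N\cap W$. Since $T^6$ is good, $W_{[a,t]}$ strongly deformation retracts onto $W_t\cup S_{[a,t]}$. Sliding $S$ upward afterwards, we obtain a strong deformation retraction onto $W_t$ that keeps each point of $S$ on its $X$-line. Let $\rho_t$ be its final map.

A lift of $L$ can always be prolonged a little by the flow of $X$. So it suffices to find a lift over $[a,\tau]$ when lifts over $[a,s]$ exist for all $s<\tau$. Put $h_\tau=\rho_\tau|_L$, and for $s$ near $\tau$ let $h_s:L\to W_s$ be obtained from $h_\tau$ by flowing down. The homotopy from the inclusion of $L$ to $h_\tau$ has compact image. For $s$ near $\tau$, we can therefore flow its part above level $s$ down to that level. This gives a homotopy in $W_{[a,s]}$ from the inclusion to $h_s$.

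A lift $\gamma$ over $[a,s]$ is a homotopy from the inclusion to $\gamma(\cdot,s)$. Both homotopies keep points of $S$ on their $X$-lines. Applying $\rho_s$, we get a homotopy from $\gamma(\cdot,s)$ to $h_s$ within $W_s$, relative to $L\cap S$. Spread it over a short interval $[s,s']$ by the flow, and continue with $h_t$ for $s'\le t\le\tau$. This is a lift over $[a,\tau]$. Hence a lift $\gamma$ over $[a,b]$ exists.

We may assume that $\gamma$ follows the $X$-lines on some $[a,a+2\varepsilon]$. Indeed, we can replace $\gamma(x,t)$ by the point of level $t$ on the $X$-line through $\gamma(x,\sigma(t))$, where $\sigma$ is continuous, $a\le\sigma(t)\le t$, $\sigma=a$ on $[a,a+2\varepsilon]$, and $\sigma(t)=t$ for $t\ge a+3\varepsilon$. Extend $\gamma$ to $C^6$ by the $X$-lines.

Let $F$ be the union of $C^5$ and the components of $N\setminus C^5$ that miss $\partial N$. Apart from collars, these components are compact components of $W_a$. By Lemma~\ref{lem:compact}, the $X$-lines through $F$ sweep out a compact set $\widehat F$ up to level $b$, and the paths $\gamma(x,\cdot)$ with $x\notin F$ avoid it. We let $\gamma$ follow the $X$-lines on $F$ as well. If $k=0$, then $F=N$ and we are done.

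\emph{Step 2: general position.} Every component of $N\setminus F$ meets $\partial N$. So the cobordism from $\partial F$ to $\partial N$ has a Morse function without critical points of index $k$ \cite[Section~8]{Mi}. Let $\Sigma$ be the union of its descending manifolds, which have dimension at most $k-1$. The set $F\cup\Sigma$ is compact. The descending flow, cut off near $F$, isotopes $N$ into any neighbourhood of $F\cup\Sigma$ and fixes $F$.

Suppose $k\ge2$. We smooth and perturb $\gamma$, preserving levels, on the open set
\[
O=\big(N\setminus(F\cup C^{11/2})\big)\times(a+\varepsilon,b].
\]
For small changes, $\gamma(O)$ still avoids $\widehat F$. Off $O$ the map $\gamma$ is the flow of $X$, hence an injective immersion. Level-preserving perturbations of a smooth $\gamma$ are sections of $\gamma^*V$, so the jet and multijet transversality theorems \cite[Chapter~II]{GG} apply to $e=\partial_t\gamma$.

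The set $\Sigma\times[a,b]$ has dimension at most $k$, whereas $\dim E=2k+1$. Generically, therefore, $e$ has no double point on this set. Failure of $e$ to be an immersion of $N\times[a,b]$ means that a $2k\times k$ matrix has rank less than $k$. This has codimension $k+1$, so generically it does not occur on $\Sigma\times[a,b]$. Thus $e$ is injective on $(F\cup\Sigma)\times[a,b]$ and is an immersion at its points. It embeds $U\times[a,b]$ for a neighbourhood $U$ of $F\cup\Sigma$.

Suppose $k=1$. Then $\Sigma$ is finite, and we can make its paths disjoint, one at a time. Just before a path first meets an earlier one, we let it continue along a close parallel copy of the earlier path. After smoothing, the paths are lines of an ascending field $X'$ that equals $X$ near $\widehat F$ and below level $a+\varepsilon$. Redefine $\gamma$ on $U\times[a,b]$ as the flow of $X'$, for a small neighbourhood $U$ of $F\cup\Sigma$. It is an embedding there.

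\emph{Step 3: shrinking.} Choose an isotopy of embeddings $\phi_t:N\to N$ that fixes $F$ and is the identity for $t$ near $a$. For $t\ge a+\varepsilon/2$ let it be independent of $t$, with image in $U$. Then $\gamma(\phi_t(x),t)$ has all three properties.
\end{proof}

The following proposition prevents a compact family of trajectories from escaping, without changing the connection inside a given box.

\begin{proposition}[Steering around a box]\label{prop:box}
Let $T$ be a good box over $[a,b]$. Suppose $G=\Hess_\nabla f$ is positive semidefinite on $M$ and positive definite on $T$. Let $K\subseteq M$ be compact with $K_{[a,b]}\subseteq T$, and let $\I\subseteq E$ be a compact set lying over $T\cup M_a$. Then there is a quadratic force, with compact support in $M_{>a}\setminus K$, for which all solutions of \eqref{eq:motion} starting in $\I$ reach level $b$.
\end{proposition}
\begin{proof}
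We will stop the solutions outside the box by friction, and then steer them along the paths of Lemma~\ref{lem:paths}. A wall of friction will hold back the solutions inside the box.

\emph{Step 1: cutoffs.} Take the collar so thin that $G\succ0$ on $T^6$. Choose $N$ as in Lemma~\ref{lem:paths} with $\pi(\I_a)\subseteq\Int N$, and let $\gamma$ be given by that lemma. Fix $\delta>0$ so small that $a+3\delta<b$ and $\gamma$ follows the $X$-lines on $[a,a+3\delta]$. Put $a'=a+2\delta$ and $\widehat N=\gamma(N\times[a,a+3\delta])$.

By Lemma~\ref{lem:speed}(a) we may decrease $\delta$ so that the following holds for all forces $\chi Z_0-\mu u$. A solution starting in $\I$ before time $a'$ exists until $a'$. During this time it stays in $\widehat N$, has $|u|$ bounded independently of $\chi$ and $\mu$, and does not meet both $T^1$ and the complement of $T^2$.

Choose functions $\chi,\mu_0:M\to[0,1]$ with compact support in $M_{>a}\setminus K$ such that
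\begin{itemize}
\item[$\diamond$] $\chi=1$ on $(\widehat N\setminus T^1)_{[a+\delta,a+3\delta]}$ and on $\{1\le r\le5\}_{[a+\delta,b]}$;
\item[$\diamond$] $\mu_0=1$ on $(\widehat N\setminus T^1)_{[a+\delta,a+3\delta/2]}$ and on the wall $\{1\le r\le3/2\}_{[a+\delta,b]}$;
\item[$\diamond$] $\mu_0=0$ on $M_{[a',b]}\setminus T^2$.
\end{itemize}

\emph{Step 2: steering.} Consider the paths $\gamma(x,t)$ for $x\in N\setminus\Int C^3$ and $t\in[a',b]$. Requiring them to solve \eqref{eq:motion} with $Z=\chi Z_0+Z_1$ prescribes $Z_1$ along the embedding $\partial_t\gamma$. The prescribed value is zero if $x\in C^5$ or $t\le a+3\delta$. By Lemma~\ref{lem:paths}(b), it extends to a force $Z_1$ with compact support in
\[
\Omega=M_{>a'}\setminus(T^4\cup K).
\]
If $k\le1$, then $\gamma$ is an embedding and we can take $Z_1$ independent of the velocity; put $Z_2=Z_1$. If $k\ge2$, absorb $\chi Z_0$ into the connection and let $Z_2$ be a close quadratic approximation to $Z_1$ from Lemma~\ref{lem:approx}.

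In both cases continuous dependence gives $\eta>0$ with the following property. Under the force $\chi Z_0+Z_2$, every solution starting at time $a'$ in $\widehat N\setminus T^3$ with $|u|\le\eta$ reaches level $b$ without meeting $T^2$.

\emph{Step 3: friction.} We show that the quadratic force
\[
Z=\chi Z_0+Z_2-\lambda\mu_0u
\]
works for large $\lambda$. All constants below are independent of $\lambda$. If a solution from $\I$ lies outside $T^1$ throughout $[a+\delta,a']$, then Lemma~\ref{lem:speed}(c) gives
\begin{equation}\label{eq:stop}
|u(a')|\le c\,e^{-\lambda\delta/2}.
\end{equation}

First consider a solution that is outside $T^3$ at time $a'$. By Step 1 it started at level $a$ and has avoided $T^1$. So $|u(a')|\le\eta$ for large $\lambda$. By Step 2 it reaches level $b$, as it never again meets the friction.

Every other solution is in $T^3$ at time $a'$, or starts in $T$ later. While it is in $T^4$ it does not feel $Z_2$, and Lemma~\ref{lem:speed}(b) gives $|u|\le R$ with $R$ independent of $\lambda$. Suppose it first reaches $r=4$ at a time $t_1>a'$. There are two cases.

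If it meets $T^1$ during $[a+\delta,t_1]$, then it crosses the wall. During the crossing $d|u|/dt\le(c-\lambda)|u|$, so $\int|u|\,dt\le R/(\lambda-c)$. For large $\lambda$ this is too small to change $r$ by $1/2$.

Otherwise \eqref{eq:stop} holds, and the solution stays in $\{1\le r\le4\}$ during $[a',t_1]$. Lemma~\ref{lem:speed}(c) gives $|u|\le e^{c(b-a)}|u(a')|$ there. For large $\lambda$ this is too small to move from $r\le3$ to $r=4$.

Hence the solution stays in $T^4$ with bounded velocity, and it reaches level $b$.
\end{proof}

\section{Criteria for g-convexity with respect to complete connections}
\begin{theorem}[Strictly g-convex functions]\label{thm:main}
If $f$ has a critical point, then $f\in\Ap(M)$ if and only if $f=c+|\varphi|^2$ for a constant $c$ and a diffeomorphism $\varphi:M\to\R^n$. If $f$ has no critical point, the following are equivalent:
\begin{enumerate}[(a)]
\item $f\in\Ap(M)$.
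\item For all $a<b$ and every box $T$ over $[a,b]$, the inclusion $M_b\setminus T\hookrightarrow M_{[a,b]}\setminus T$ is a homotopy equivalence.
\item For every compact $K\subseteq M$, every compact interval has a subdivision $t_0<\dots<t_m$ such that each $K_{[t_{i-1},t_i]}$ lies in a good box over $[t_{i-1},t_i]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Critical points of a strictly g-convex function are nondegenerate. So the first assertion follows from Proposition~\ref{prop:crit}, and its converse from the Euclidean connection. Condition (b) says that all boxes are good. Thus (a)$\Rightarrow$(b) is Proposition~\ref{prop:nec2}, and (b)$\Rightarrow$(c) is Lemma~\ref{lem:boxes}(a). Assume (c). By Lemma~\ref{lem:boxes}, all empty boxes are good.

\emph{Step 1: reaching a given level.} Let $\Hess_\nabla f\succ0$, and let $K\subseteq M_{\le b}$ and $\I\subseteq E_{\le b}$ be compact. We claim that some connection with the same Hessian agrees with $\nabla$ on $K$ and has all its trajectories from $\I$ reaching level $b$.

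Enlarge $K$ to contain $\pi(\I)$, and apply (c) to an interval $[a,b]$ containing $f(K)$. Use Proposition~\ref{prop:box} on the successive boxes. At the $i$-th step the initial set consists of $\I_{[t_{i-1},t_i]}$ and the compact set of states at level $t_{i-1}$ of the trajectories already treated. This step changes nothing on $K$ or on $M_{\le t_{i-1}}$. The claim follows.

\emph{Step 2: exhaustion.} Fix a complete Riemannian metric $G^0$ and a connection $\nabla^0$ with Hessian $G^0$. Choose increasing compact sets $\I^j\subseteq E_{\le j}$, $j\ge1$, that cover $E$. We construct connections $\nabla^j$ with Hessians $G^j$, and increasing compact sets $K^j\subseteq M_{\le j}$ whose interiors cover $M$, such that:
\begin{enumerate}[(i)]
\item $G^j\succ0$, and $G^j=G^0$ outside a compact set;
\item the $\nabla^j$-trajectories from $\I^j$ reach level $j$ and stay in $K^j$ until then;
\item $\nabla^{j+1}=\nabla^j$ on $K^j$, and $G^{j+1}=G^j$ on $M_{\le j}$;
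\item the $\nabla^{j+1}$-trajectories from $\I^j$ have energy at most $2^{-j}$ on $[j,j+1]$.
\end{enumerate}
Step 1 gives $\nabla^1$ and $K^1$. Suppose $\nabla^j$ and $K^j$ are given, and follow the trajectories from $\I^j$ beyond level $j$. Let $\theta:M\to[0,1]$ equal $1$ on $M_{\le j}$ and $0$ on $M_{\ge j+\delta}$. The connection $\nabla^j+(1-\theta)G^j\otimes X$ has Hessian $\theta G^j$, and its coefficients are locally bounded independently of $\delta$. For small $\delta$, the trajectories therefore reach level $j+\delta$ with energy at most $2^{-j-1}$ on $[j,j+\delta]$.

Apply Proposition~\ref{prop:box} to the empty box over $[j+\delta,j+1]$. We get a connection $\widetilde\nabla$ with Hessian $\theta G^j$ whose trajectories from $\I^j$ reach level $j+1$ with no further energy. Let $\psi:M\to[0,1]$ have compact support and equal $1$ near these trajectories. For small $\kappa>0$ put
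\[
\theta'=1-(1-\kappa)\psi(1-\theta),\qquad \widehat\nabla=\widetilde\nabla-(\theta'-\theta)G^j\otimes X .
\]
The Hessian $\theta'G^j$ of $\widehat\nabla$ satisfies (i), and $\widehat\nabla=\nabla^j$ on $M_{\le j}$. Near the trajectories we have $|\theta'-\theta|\le\kappa$. So for small $\kappa$, the $\widehat\nabla$-trajectories from $\I^j$ reach level $j+1$ with energy at most $2^{-j}$ on $[j,j+1]$.

Now apply Step 1 to $\widehat\nabla$ with $\I=\I^{j+1}$ and $b=j+1$, taking for $K$ the union of $K^j$ and these trajectories. This gives $\nabla^{j+1}$, and we choose $K^{j+1}$ large enough.

\emph{Step 3: completeness.} By (iii) the connections $\nabla^j$ are locally eventually constant. Let $\nabla$ be their limit. Its Hessian $G$ is positive definite, and on each sublevel set it is bounded below by a positive multiple of $G^0$. By (ii) and (iv), every trajectory of $\nabla$ exists for all later times and has finite energy.

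Let $\gamma:[0,\ell)\to M$ be a geodesic with $\ell<\infty$, and put $h=f\circ\gamma$. We show that $\gamma$ extends. If $h'>0$ somewhere, then from that point on $\gamma$ is a reparametrized trajectory. By \eqref{eq:param} and the finiteness of the energy, the affine parameter tends to infinity along this trajectory. So $\gamma$ extends.

Otherwise $h'\le0$ throughout. Then $\gamma$ lies in a sublevel set, and
\[
\int_0^\ell G(\gamma',\gamma')\,ds=\int_0^\ell h''\,ds\le|h'(0)| .
\]
By the Cauchy--Schwarz inequality $\gamma$ has finite $G^0$-length, so it stays in a compact set. There $d|\gamma'|/ds\le c\,G(\gamma',\gamma')$. Thus $\gamma'$ is bounded, and $\gamma$ extends. Since geodesics can be reversed, $\nabla$ is complete.
\end{proof}

\begin{corollary}[Sufficient condition]\label{cor:field}
If $f$ has a forward complete ascending field, then $f\in\Ap(M)$.
\end{corollary}
\begin{proof}
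Given a box $T$, change the field on a compact set so that it is tangent to the segments of $T$. It remains forward complete, because an orbit that ends in finite time eventually stays outside that compact set. Its flow retracts $M_{[a,b]}\setminus T$ onto $M_b\setminus T$.
\end{proof}

We turn to semidefinite Hessians. We keep the name $f$ for its pullback to $M\times\R^m$.

\begin{theorem}[G-convex functions]\label{thm:stable}
If $f$ has no critical point, the following are equivalent:
\begin{enumerate}[(a)]
\item Every level set $M_t$ is a deformation retract of $M_{\le t}$.
\item $f\in\Ac(M\times\R^m)$ for some $m\ge0$.
\item $f\in\Ap(M\times\R^2)$.
\end{enumerate}
If $n\le2$, they are also equivalent to $f\in\Ac(M)$ and to $f\in\Ap(M)$.
\end{theorem}
\begin{proof}
Clearly (c) implies (b), and (b) implies (a) by Proposition~\ref{prop:nec1}. Assume (a). Let $T\subseteq M$ be a box over $[a,b]$, and let $B$ be a component of $M_{[a,t]}$ with $t\le b$. By Lemma~\ref{lem:boxes}(d), the inclusion $B_t\hookrightarrow B$ is a homotopy equivalence. Put $U=B\setminus T$, and use a tilde for preimages under the universal covering of $B$. Since the box and its collar are products, the Mayer--Vietoris sequence gives
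\[
H_*(\widetilde U,\widetilde U_t)\cong H_*(\widetilde B,\widetilde B_t)=0 .
\]

If $n\le2$, the side of $T$ is a union of arcs or is empty. By van Kampen's theorem, all components of $\widetilde U$ and $\widetilde U_t$ are simply connected. By Whitehead's theorem $\widetilde U_t\hookrightarrow\widetilde U$ is a homotopy equivalence, and hence so is $U_t\hookrightarrow U$. Thus every box is good, and $f\in\Ap(M)$ by Theorem~\ref{thm:main}.

For general $n$, let $D\subseteq\R^2$ be a closed disc. The complement of $T\times D$ in $B\times\R^2$ is
\[
P=(U\times\R^2)\cup\big(B\times(\R^2\setminus D)\big).
\]
Another Mayer--Vietoris sequence gives $H_*(\widetilde P,\widetilde P_t)=0$. If $U$ is empty, then $B\subseteq T$ and $P$ is a product with an interval, so it deformation retracts onto $P_t$. Otherwise both $U$ and $U_t$ are nonempty.

In that case $\widetilde P$ is obtained from $\widetilde B\times(\R^2\setminus D)$, whose fundamental group is $\mathbb Z$, by attaching $U'\times\R^2$ along $U'\times(\R^2\setminus D)$ for each component $U'$ of $\widetilde U$. Each attachment adds no generator and kills the existing one. So $\widetilde P$ is simply connected, and likewise $\widetilde P_t$. Therefore $P_t\hookrightarrow P$ is a homotopy equivalence.

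After rounding corners, $T\times D$ is thus a good box in $M\times\R^2$. By Lemma~\ref{lem:boxes}(a), boxes of this form suffice for condition (c) of Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}
\begin{example}[No complete connection]
Broughton's polynomial $f=x+x^2y$ \cite{Br} has no critical point. Its level set $\{f=1\}$ has two components, while $\{f\le1\}$ is connected. So $f\in A(\R^2)\setminus\Ac(\R^2)$, and adding dummy variables does not help. The same argument applies to $x^2-e^y$ at level $0$.
\end{example}

\begin{example}[Local minima that are not global]\label{ex:minima}
The function $f=e^y-x^2$ has the forward complete ascending field $e^{-y}\partial_y$. By Corollary~\ref{cor:field}, it is strictly g-convex for a complete connection $\nabla$. Since $\{f\le-1\}$ is disconnected, the Hopf--Rinow theorem shows that $f$ is g-convex for no complete Riemannian metric.

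Choose smooth nondecreasing convex functions $\phi_\pm$ with $\phi_\pm(t)=t$ for $t\ge-1$, which equal two different constants for $t\le-3$. Define $h=\phi_\pm\circ f$ on $\{\pm x\ge0\}$. This function is smooth, because $h=f$ near $x=0$. It is g-convex for $\nabla$, and it has local minima at two different heights.
\end{example}

\begin{remark}
The proof of \cite[Proposition~3.6]{WY} uses that every critical point of a function in $\Ac(M)$ is a global minimum. Example~\ref{ex:minima} shows that this fails in general. The statement of that proposition is nevertheless true, by Proposition~\ref{prop:crit}.
\end{remark}

For the last two examples, let $Y$ be Mazur's compact contractible $4$-manifold \cite{Ma}. It satisfies $\pi_1(\partial Y)\ne1$, and $Y\times[0,1]$ is a $5$-ball. In particular the double of $Y$ is $S^4$, and $\Int Y\times\R\cong\R^5$. Let $Y^0\subseteq\Int Y$ be the complement of an open collar of $\partial Y$. In both examples $f$ is the last coordinate.

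\begin{example}[Vector fields do not suffice]\label{ex:mazur}
Let $B\subseteq\Int Y$ be an open coordinate ball, and let
\[
M=\big(\Int Y\times(-\infty,0)\big)\cup(B\times\R).
\]
This open set meets each vertical line in an interval containing $(-\infty,0)$, so $M\cong\Int Y\times\R\cong\R^5$. For a closed round ball $C\subseteq B$, both $B\setminus C$ and $\Int Y\setminus C$ deformation retract onto a sphere parallel to $\partial C$. So $C\times[-\varepsilon,0]$ is a good box. Over $(-\infty,0)$ and over $[0,\infty)$ the manifold is a product. Thus condition (c) of Theorem~\ref{thm:main} holds, and $f\in\Ap(M)$.

Suppose that some ascending field is forward complete. Its flow carries $Y^0\times\{-1\}$ to a compact subset of $B\times\{0\}$. Stopping slightly before level $0$, we obtain an isotopy in $\Int Y$ from $Y^0$ to a subset $Y^1$ of such a ball $C$. By the isotopy extension theorem, a loop close to $\partial Y$ that is essential in $\partial Y$ remains essential in $\Int Y\setminus Y^1$. But it lies in $\Int Y\setminus C$, which is simply connected. Hence the converse of Corollary~\ref{cor:field} fails on $\R^5$.
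\end{example}

\begin{example}[Nonempty boxes are needed]\label{ex:boxes}
Embed $Y$ in $\R^4$ by puncturing the other half of its double, and let
\[
M=\big(\R^4\times(-\infty,0)\big)\cup(\Int Y\times\R)\cong\R^5 .
\]
All level sets and sublevel sets are contractible, so $f\in\Ap(M\times\R^2)$ by Theorem~\ref{thm:stable}. For $T=Y^0\times[-1,0]$, however, $M_0\setminus T$ is homotopy equivalent to $\partial Y$. The space $M_{[-1,0]}\setminus T$ is homotopy equivalent to $\R^4\setminus Y^0$, which is simply connected. Hence $f\notin\Ap(M)$.
\end{example}

\begin{remark}\label{rmk:open}
For functions without critical points, membership in $\Ac(M)$ lies between condition (b) of Theorem~\ref{thm:main} and condition (a) of Theorem~\ref{thm:stable}. Example~\ref{ex:boxes} shows that these two conditions differ. We do not know whether the function in that example belongs to $\Ac(M)$.
\end{remark}

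\begin{thebibliography}{99}
\bibitem{AC} A.~Agrachev and M.~Caponigro, Controllability on the group of diffeomorphisms, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009), 2503--2509.
\bibitem{AL} E.~Anders\'en and L.~Lempert, On the group of holomorphic automorphisms of $\mathbb C^n$, \emph{Invent. Math.} 110 (1992), 371--388.
\bibitem{Ba} L.~Bates, You can't get there from here, \emph{Differential Geom. Appl.} 8 (1998), 273--274.
\bibitem{BO} R.~L. Bishop and B.~O'Neill, Manifolds of negative curvature, \emph{Trans. Amer. Math. Soc.} 145 (1969), 1--49.
\bibitem{Bl} R.~A. Blumenthal, Affine submersions, \emph{Ann. Global Anal. Geom.} 3 (1985).
\bibitem{BCR} N.~Boumal, C.~Criscitiello and Q.~Rebjock, Smooth, globally Polyak--\L ojasiewicz functions are nonlinear least-squares, arXiv:2604.07972.
\bibitem{Br} S.~A. Broughton, Milnor numbers and the topology of polynomial hypersurfaces, \emph{Invent. Math.} 92 (1988), 217--241.
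\bibitem{dH} M.~del Hoyo, Complete connections on fiber bundles, arXiv:1512.03847.
\bibitem{GG} M.~Golubitsky and V.~Guillemin, \emph{Stable Mappings and Their Singularities}, Springer, 1973.
\bibitem{GS} R.~E. Greene and K.~Shiohama, Convex functions on complete noncompact manifolds: topological structure, \emph{Invent. Math.} 63 (1981), 129--157.
\bibitem{KJ} J.~Kurzweil and J.~Jarn\'{\i}k, Limit processes in ordinary differential equations, \emph{Z. Angew. Math. Phys.} 38 (1987), 241--256.
\bibitem{Ma} B.~Mazur, A note on some contractible 4-manifolds, \emph{Ann. of Math.} 73 (1961), 221--228.
\bibitem{Me} G.~Meigniez, Submersions, fibrations and bundles, \emph{Trans. Amer. Math. Soc.} 354 (2002), 3771--3787.
\bibitem{Mi} J.~Milnor, \emph{Lectures on the h-Cobordism Theorem}, Princeton University Press, 1965.
\bibitem{SS} S.~V. Sabau and K.~Shiohama, Topology of complete Finsler manifolds admitting convex functions, arXiv:1401.0603.
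\bibitem{Ud} C.~Udri\c{s}te, \emph{Convex Functions and Optimization Methods on Riemannian Manifolds}, Kluwer, 1994.
\bibitem{Vi} N.~K. Vishnoi, Geodesic convex optimization: differentiation on manifolds, geodesics, and convexity, arXiv:1806.06373.
\bibitem{WY} Y.~Wang and K.~Ye, The sparseness of g-convex functions, arXiv:2409.14434.
\end{thebibliography}
\end{document}
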